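# Conditional Contrastive Bounds from One Symmetry Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Estimation of Mutual Information (DEMI; Sordoni et al., 2021) rests on a theorem about conditional InfoNCE and three of its approximations, which identifies their optimal critics and relates their values to mutual information (MI). We give a short, self-contained proof. The lower bound and the optimal critic are two cases of one symmetry inequality, and tightness follows by clipping the critic. The hardest case is the importance sampled objective. There, a harmonic-mean identity replaces the original argument by compactness and contradiction. That argument needs finite alphabets, whereas ours needs only finite MI. We also show that some such hypothesis is necessary, and determine the exact condition under which the optimal value is consistent.

## 1. Introduction

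Contrastive learning trains a critic to pick out a positive example among $K$ candidates. When the negatives come from the marginal distribution, the resulting InfoNCE objective is a lower bound on MI (van den Oord et al., 2018; Poole et al., 2019). It never exceeds $\log K$. To get past this ceiling, Sordoni et al. (2021) split MI into an unconditional and a conditional term and estimate each separately.

Their main result is spread over four propositions. The first says that conditional InfoNCE bounds conditional MI, is maximized by the conditional log-ratio, and becomes tight as $K\to\infty$. The other three treat variational, importance sampled and boosted objectives. The original proofs construct a resampling distribution, verify its normalization, and apply the bound of Barber and Agakov (2003). They import the optimal critic from Ma and Collins (2018) and pass almost sure limits through expectations. The importance sampled case also uses a lemma on uniformly convergent critics and a subsequence argument.

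We prove all four propositions, with the same numbering, and make three simplifications.

- The three properties of conditional InfoNCE become three applications of $\log t\le t-1$. No auxiliary distribution, posterior calculation or law of large numbers is needed.
- A single pointwise identity compares the importance sampled and boosted objectives, for all critics at once.
- The slack in that comparison gives convergence of the optimal critics.

The first point is an economy in the use of known ideas, which are credited in Sec. 6. The second is the main saving and, to our knowledge, is new. No result about contrastive learning is assumed.

## 2. Problem Setting

Let $z$ be a context and $y$ a target. All conditional laws of $y$ have densities with respect to a fixed $\sigma$-finite measure. Negatives come from a proposal $\pi(y|z)$ with $p(\cdot|z)\ll\pi(\cdot|z)$. We write $r(z,y)=p(y|z)/\pi(y|z)$. Throughout, $K\ge2$ and $0/0=0$.

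We use $\mathbb E$ for expectation under $p(z,y_1)\prod_{k\ge2}\pi(y_k|z)$, and $\mathbb E_0$ when $y_1$ is drawn from $\pi$ as well. For a function $f(z,y)\ge0$, put

$$f_k=f(z,y_k),\qquad \bar f=\frac1K\sum_{k=1}^K f_k,\qquad \hat f=\frac{f_1}{\bar f}.$$

The two expectations are related by $\mathbb E[G]=\mathbb E_0[r_1G]$.

A *score* is a measurable $f$ with values in $[0,\infty)$ that is positive $p(z,y)$-almost surely. Its logarithm $\phi$ is a *critic*. This includes every real-valued critic, and it includes $\log r$ even when $r$ has zeros.

### 2.1. InfoNCE Bound

Define

$$J_K(f)=\mathbb E\log\hat f,\qquad D=\mathbb E\log r_1,\qquad D_n=\mathbb E\log\min(r_1,n).$$

Since $\hat f\le K$, we have $J_K(f)\in[-\infty,\log K]$. Since $\mathbb E[1/r_1]\le1$, the negative part of $\log r_1$ is integrable. Hence $D_n$ is finite and increases to $D$, which may be infinite.

**Theorem 1 (InfoNCE with any proposal).**

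1. $J_K(f)\le D$ for every score $f$.
2. The maximizers of $J_K$ are exactly the scores equal $p(z)\pi(y|z)$-a.e. to $C(z)\,r$, with $0<C(z)<\infty$.
3. $J_K(r)\ge D_n-n/K$ for every $n\ge1$. Consequently $J_K(r)\to D$.

The proof is in Sec. A.1.

## 3. Decomposing Mutual Information

Now take $z=(x,x')$, and set

$$a=\frac{p(y|x')}{p(y)},\qquad \rho=\frac{p(y|x,x')}{p(y|x')},\qquad I=I(x;y|x')=\mathbb E\log\rho_1 .$$

These are density ratios, because $p(\cdot|x,x')\ll p(\cdot|x')\ll p(\cdot)$ for almost every $(x,x')$. Taking expected logarithms in $a\rho=p(y|x,x')/p(y)$ gives the chain rule

$$I(x,x';y)=I(x';y)+I. \tag{1}$$

Theorem 1 with context $x'$ and proposal $p(y)$ shows that ordinary InfoNCE satisfies $I_{NCE}(x';y)\le I(x';y)$. It also shows that the optimal critics are $\psi^*=\log a+c(x')$. Together with (1) and Proposition 1 below, this yields the DEMI bound

$$I_{NCE}(x';y)+I_{CNCE}\le I(x,x';y).$$

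The right side equals $I(x;y)$ when $x'$ is a subview of $x$.

## 4. Contrastive Conditional MI Estimation

Let $I_{CNCE}(\phi,K)=J_K(e^\phi)$, with negatives from $p(y|x')$. In this section, equalities between conditional critics hold a.e. under $p(x,x')p(y|x')$.

**Proposition 1 (Conditional InfoNCE).**

1. $I_{CNCE}(\phi,K)\le I$.
2. The maximizers are exactly $\phi^*=\log\rho+c(x,x')$.
3. $\lim_{K\to\infty}I_{CNCE}(\phi^*,K)=I$.

The value $I=\infty$ is allowed. See Sec. A.2.

### 4.1. Variational Approximation

Draw negatives from $q(y|x')$, where $p(\cdot|x')\ll q(\cdot|x')$. Set

$$\kappa=\mathbb E\,KL\big(p(\cdot|x')\,\|\,q(\cdot|x')\big),\qquad I_{VAR}(\phi,K)=J_K(e^\phi)-\kappa .$$

**Proposition 2 (Variational objective).**

1. $I_{VAR}(\phi,K)\le I$.
2. If $q(y|x')=p(y|x')$, then $I_{VAR}=I_{CNCE}$.
3. If $\kappa<\infty$, then $\lim_{K\to\infty}\sup_\phi I_{VAR}(\phi,K)=I$.

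The condition in property 3 is implicit in the original statement, since otherwise $I_{VAR}\equiv-\infty$. See Sec. A.2.

### 4.2. Importance Sampling Approximation

Draw negatives from $p(y)$ and weight them in proportion to $e^{\psi^*}$, so that $w_k=a_k/\sum_{j=2}^Ka_j$. If this denominator vanishes, use any fixed probability vector. With $f=e^\phi$, define

$$I_{IS}(\phi,K)=\mathbb E\log\frac{Kf_1}{f_1+(K-1)\sum_{k=2}^Kw_kf_k}.$$

**Proposition 3 (Importance sampled objective).** Suppose $I(x';y)<\infty$.

1. $\lim_{K\to\infty}\sup_\phi I_{IS}(\phi,K)=I$.
2. Suppose $I<\infty$ and $I_{IS}(\phi_K,K)\to I$, as holds for maximizers. Then there are real functions $c_K(x,x')$ such that $e^{\phi_K-c_K}\to\rho$ in probability under $p(x,x')p(y|x')$.

Property 2 makes precise the claim that the optimal critic tends to $\log\rho+c$, and it applies even if the supremum is not attained. On finite alphabets it says that $\phi_K-c_K\to\log\rho$ wherever $p(x,x')p(y|x')>0$.

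The original statement has no finiteness hypothesis. Its proof, however, treats critics as finite-dimensional vectors, and in that setting both of our hypotheses hold automatically. Sec. 5 shows that the unrestricted statement is false. The proof of Proposition 3 is in Sec. A.3.

### 4.3. Boosted Critic Approximation

Let $I_{BO}(\phi,K)=J_K(e^{\psi^*+\phi})$, with negatives from $p(y)$.

**Proposition 4 (Boosted objective).**

1. $I_{BO}(\phi,K)\le I(x,x';y)$.
2. The maximizers are exactly $\phi^*=\log\rho+c(x,x')$.

See Sec. A.4.

## 5. A Synthetic Counterexample

This section is not needed for the proofs above. It determines how far the hypothesis $I(x';y)<\infty$ can be relaxed.

**Proposition 5 (Exact range of consistency).** If $I=\infty$, property 1 of Proposition 3 always holds. If $I<\infty$, it holds if and only if

$$\Pr(a_1>t)\,\log t\to0\qquad(t\to\infty), \tag{2}$$

and in that case property 2 holds as well.

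The proof is in Sec. A.5.

To see that (2) can fail, let $\mu(j,i)=2^{-j}/(j(j+1))$ for $j\ge1$ and $1\le i\le2^j$. Draw $x=x'$ from $\mu$. With probability $1/2$ set $y=x$, and otherwise draw $y$ independently from $\mu$. Then $I=0$.

When $y=x=(j,i)$, we have $a>2^j$. Therefore

$$\Pr(a_1>2^j)\ge\frac12\sum_{l\ge j}\frac1{l(l+1)}=\frac1{2j}.$$

So (2) fails, and $\sup_\phi I_{IS}$ does not tend to $0$, although the conditional MI is $0$.

## 6. Related Works

The symmetry behind Lemma 1 is well known. With weight $s=1$, it is the step by which Poole et al. (2019) prove the InfoNCE bound, and we do not claim to shorten that inequality taken alone. The same normalization defines soft-rank e-values, for which the likelihood ratio is known to be log-optimal (Koning, 2023; Ramdas and Wang, 2024).

The optimal critic is due to van den Oord et al. (2018) and Ma and Collins (2018). The shortest proofs we know hide the positive at a random index, compute its posterior by Bayes' rule, and minimize a cross-entropy (Ryu et al., 2025; Gupta et al., 2026; Cortinovis et al., 2026). Here that construction is replaced by a second choice of $s$ in the inequality already used for the bound.

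Foster et al. (2020) express the gap to MI as a KL divergence and prove tightness. Controlling such a gap by concavity is familiar from channel resolvability (Hayashi, 2006) and also appears in Cortinovis et al. (2026). Clipping a density ratio is a standard device in variational formulas for KL divergence.

For the importance sampled objective, the only earlier proof we know is that of Sordoni et al. (2021). Limits for a fixed bounded critic, as in Wang and Isola (2020), do not control a supremum over all critics. Phan et al. (2026) give moment-free bounds for a different self-normalized quantity. The variable $B$ in Sec. A.3 has the form of the likelihood-free contrastive ratio of Foster et al. (2020), and our $L^1$ estimate for it is the argument of Scheffé (1947). We have not found identity (3), the uniform bound (5), or Proposition 5 in earlier work.

## 7. Conclusion

The guarantees for the conditional, variational and boosted objectives are substitutions into one short theorem. The importance sampled objective needs one further identity, which removes both compactness and finite alphabets from its analysis. We make no claim about convergence of its optimal critics when $I=\infty$ or when (2) fails. Both cases also lie outside the original proof.

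## A. Derivations

Let $h(t)=t-1-\log t$ for $t>0$. This function vanishes at $1$ and is bounded below by a positive constant outside each neighborhood of $1$.

### A.1. Proof of Theorem 1

**Lemma 1.** If $s(z,y_{1:K})\ge0$ is symmetric in $y_1,\dots,y_K$, then every score $f$ satisfies

$$\mathbb E[s\hat f/r_1]\le\mathbb E_0[s\hat f]\le\mathbb E_0[s].$$

*Proof.* The left side equals $\mathbb E_0[s\hat f\,\mathbf 1\{r_1>0\}]$. By symmetry, the middle term equals $\mathbb E_0\big[s\cdot\frac1K\sum_kf_k/\bar f\,\big]$, and the average inside is $1$ or $0$. ∎

*The three inequalities.* Take $s=1$ and $s=\bar r$, both of which have $\mathbb E_0[s]=1$. The lemma gives

$$\mathbb E[\hat f/r_1]\le1,\qquad \mathbb E[\hat f/\hat r]\le1 .$$

By $\log t\le t-1$, these imply $J_K(f)\le D$ and $J_K(f)\le J_K(r)$.

For $f=\min(r,n)$, the positive has score at most $n$ and each negative has mean score at most $1$. So $\mathbb E\bar f\le1+n/K$, and $\log\bar f\le\bar f-1$ gives

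$$J_K(r)\ge J_K(f)\ge D_n-n/K .$$

Letting $K\to\infty$ and then $n\to\infty$ proves $J_K(r)\to D$.

*The equality case.* A factor $C(z)$ cancels in $\hat f$, so $C(z)r$ is a maximizer. Conversely, suppose $J_K(f)$ equals the finite number $J_K(r)$. Then $\mathbb E\,h(\hat f/\hat r)\le0$, so $\hat f=\hat r$ almost surely.

By symmetry, almost surely under $\mathbb E_0$ we have $f_k/\bar f=r_k/\bar r$ for every $k$ with $r_k>0$. If any such $k$ exists, these ratios already sum to $K$, so the remaining $f_k$ vanish. In every case $f_1r_2=r_1f_2$. Integrating out $y_2$ gives $f=C(z)r$ with $C(z)=\mathbb E_0[f_2\mid z]$. This factor is positive and finite, because $f$ is so a.e. where $r>0$. ∎

### A.2. Proofs of Propositions 1 and 2

Proposition 1 is Theorem 1 with $\pi=p(y|x')$, for which $r=\rho$ and $D=I$.

For Proposition 2, take $\pi=q$. Then $r=\rho\cdot p(y|x')/q(y|x')$, so $D=I+\kappa$. If $\kappa<\infty$, subtracting $\kappa$ in Theorem 1 gives properties 1 and 3. If $\kappa=\infty$, property 1 is trivial. Property 2 holds by definition. ∎

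### A.3. Proof of Proposition 3

Here $\pi=p(y)$ and $r=a\rho$. For a score $f$, put

$$W=\frac1{K-1}\sum_{k=2}^Ka_k,\qquad m=\sum_{k=2}^Kw_kf_k,\qquad S=\sum_{k=2}^Ka_kf_k=(K-1)Wm .$$

The $L^1$ law of large numbers says that averages of i.i.d. integrable variables converge in $L^1$ to their mean. Given $x'$, the variables $a_2,a_3,\dots$ are i.i.d. with mean $1$, and $\mathbb E[|W-1|\mid x']\le2$. Hence $\delta_K:=\mathbb E|W-1|\to0$.

**Lower bound.** Take $f=\min(\rho,n)$, and let $I_n=\mathbb E\log f_1$, which increases to $I$. Since $m\le n$, we have $m\le Wm+n|W-1|$. Also $\mathbb E[Wm]=\mathbb E[a_2f_2]\le1$. Thus $d=(f_1+(K-1)m)/K$ has mean at most $1+n/K+n\delta_K$, and

$$I_{IS}(\log f,K)=\mathbb E\log(f_1/d)\ge I_n-n/K-n\delta_K .$$

So $\liminf_K\sup_\phi I_{IS}\ge I$. This settles the case $I=\infty$, and we now assume $I<\infty$.

**Upper bound.** For any score $f=e^\phi$, define

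$$T=\frac{Kf_1}{f_1+(K-1)m},\qquad B=\frac{Kf_1}{a_1f_1+S},\qquad V=\frac B{\rho_1},\qquad u=\frac{a_1B}K=\frac{r_1V}K\in[0,1].$$

Then $I_{IS}=\mathbb E\log T$. The boosted ratio $\widehat{af}$ equals $a_1B$, so Lemma 1 with $s=1$ gives $\mathbb EV\le1$.

When $W>0$, the quotient $T/B$ is a weighted harmonic mean of $a_1$ and $W$:

$$\frac BT=\frac{f_1+S/W}{a_1f_1+S}=\frac u{a_1}+\frac{1-u}W. \tag{3}$$

Concavity of the logarithm gives $\log(T/B)\le u\log a_1+(1-u)\log W$. With $\ell=\max(\log a_1,0)$, it follows that

$$\log T\le\log B+u\ell+|W-1|. \tag{4}$$

This also holds when $W=0$, since then $u=1$ and $T\le K=a_1B$.

From $u\le1$ and $u=r_1V/K$ we get $u\ell\le\ell\,\mathbf 1\{r_1\ell>\sqrt K\}+V/\sqrt K$. Substitute this and $\log B=\log\rho_1+(V-1)-h(V)$ into (4), and take expectations:

$$I_{IS}(\phi,K)\le I-\mathbb E\,h(V)+\varepsilon_K,\qquad \varepsilon_K=\mathbb E\big[\ell\,\mathbf 1\{r_1\ell>\sqrt K\}\big]+\frac1{\sqrt K}+\delta_K. \tag{5}$$

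The error $\varepsilon_K$ does not depend on $\phi$. It tends to $0$ by dominated convergence, because $I(x';y)<\infty$ makes $\ell$ integrable. This proves property 1.

**Convergence of critics.** If $I_{IS}(\phi_K,K)\to I$, then (5) forces $\mathbb E\,h(V)\to0$. So $V\to1$ and $u\to0$ in probability. In particular $\Pr(S=0)\to0$, since $S=0$ implies $u=1$.

Let $\mathbb E'$ denote expectation with $y_1$ drawn from $p(y|x')$ instead. This leaves the law of $S$ unchanged. By Lemma 1, $\mathbb E'B=\mathbb E_0[a_1B]\le1=\mathbb E'\rho_1$. Therefore

$$\mathbb E'|B-\rho_1|\le2\,\mathbb E'(\rho_1-B)^+=2\,\mathbb E(1-V)^+\to0 .$$

Set $C=S/K$ if $S>0$, and $C=1$ otherwise. On $\{S>0\}$ we have $f_1/C=B/(1-a_1B/K)$. Hence

$$\mathbb E'\min\{1,|f_1/C-\rho_1|\}\to0 .$$

The negatives are independent of $(z,y_1)$. For each $K$, we can therefore fix their values so that this expectation does not increase. Then $C$ depends on $z$ alone, and $c_K=\log C$ satisfies property 2. ∎

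### A.4. Proof of Proposition 4

The term $c(x')$ in $\psi^*$ cancels, so $I_{BO}=J_K(ae^\phi)$ with $\pi=p(y)$. Here $r=a\rho$ and $D=I(x,x';y)$. Theorem 1 gives the bound. It also shows that $\phi$ is optimal exactly when $ae^\phi=C(z)a\rho$ a.e., that is, when $e^\phi=C(z)\rho$ a.e. on $\{a>0\}$. ∎

### A.5. Proof of Proposition 5

In Sec. A.3, the hypothesis $I(x';y)<\infty$ was used only to show $\varepsilon_K\to0$. So the case $I=\infty$ is already proved, and we assume $I<\infty$.

**Sufficiency.** Put $\tilde V=(B+1/K)/\rho_1$, so that $\mathbb E\tilde V\le1+1/K$. By (4) and $T\le K$,

$$\log\frac T{B+1/K}\le\min(2\log K,u\ell)+|W-1|\le2\log K\cdot\mathbf 1\{r_1\ell>\sqrt K\}+\frac V{\sqrt K}+|W-1| .$$

Since $r_1\ell\le a_1^2\rho_1$, the indicated event requires $a_1>K^{1/6}$ or $\rho_1>K^{1/6}$. Each has probability $o(1/\log K)$, the first by (2) and the second because $\log\rho_1$ is integrable.

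Hence $I_{IS}\le I-\mathbb E\,h(\tilde V)+o(1)$ uniformly in $\phi$, which gives property 1. If $I_{IS}(\phi_K,K)\to I$, then $\tilde V\to1$ in probability, and so does $V=\tilde V-1/(K\rho_1)$. The last step of Sec. A.3 now gives property 2.

**Necessity.** Let $\alpha_K=\Pr(a_1>K^3)$, which tends to $0$. Repeat the lower bound of Sec. A.3 with the score

$$\min(\rho,n)+K\,\mathbf 1\{a>K^3\}.$$

The added term raises the expected log-score of the positive by at least $\alpha_K\log(K/n)$. By Markov's inequality, each negative has $a_k>K^3$ with probability at most $K^{-3}$. So $\mathbb Ed$ rises by at most $\alpha_K+1/K$. For fixed $n$, we obtain

$$\sup_\phi I_{IS}(\phi,K)\ge I_n+\alpha_K\log K-o(1).$$

If property 1 holds, then $\limsup_K\alpha_K\log K\le I-I_n$ for every $n$, so $\alpha_K\log K\to0$. Since $\Pr(a_1>t)$ is monotone in $t$, this is (2). ∎
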